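\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\RWp}{\mathsf{W}_p^{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Gcov}{\cG_{\mathrm{cov}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Risk Bound for\\ Outlier-Robust Wasserstein DRO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outlier-robust Wasserstein distributionally robust optimization (WDRO) selects a
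decision from data that have been both displaced in Wasserstein distance and
contaminated in total variation. Its main guarantee is an excess risk bound of
Nietert, Goldfeld, and Shafiee, whose proof rests on three structural results
about partial optimal transport. We give a half-page proof that needs none of
them. We reweight a coupling by a bounded density, and the only fact about
optimal transport that we use is the ordinary triangle inequality. We also
correct one constant. The factor $2(1-\eps)^{-1/p}$ in the published statement
is too small and must be replaced by $2(1-2\eps)^{-1/p}$, which is what the
published argument yields. An example on the real line shows that the corrected
bound can hold with equality. Our proof also covers losses that depend on
low-dimensional features.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) protects a decision against errors in
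the data by evaluating it on the least favorable distribution in an ambiguity
set. In Wasserstein DRO (WDRO), this set is a ball for the metric $\Wp$ around
the observed distribution $\tilde\mu$. Such a ball allows for small
displacements of all data points, but a single remote outlier can push the true
distribution $\mu$ out of it. Nietert, Goldfeld, and Shafiee \cite{NGS23}
therefore proposed to solve
\begin{equation}\label{eq:dro}
\inf_{\ell\in\cL}\ \sup_{\nu\in\cA}\E_\nu[\ell],
\qquad
\cA:=\bigl\{\nu\in\cG:\ \RWp(\tilde\mu,\nu)\le\rho\bigr\}.
\tag{OR-WDRO}
\end{equation}
Here $\cL$ is a family of losses, $\cG$ is a class known to contain $\mu$, and
$\RWp$ allows an $\eps$-fraction of $\tilde\mu$ to be changed for free before
$\Wp$ is measured.

Their main result \cite[Theorem~1]{NGS23} bounds the excess risk of a solution
in terms of $\rho$, the resilience of $\cG$, and the regularity of the optimal
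loss. It is derived by a brief chain of inequalities, with the substance
supplied by the theory of partial optimal transport (OT) in \cite{NCG23}. This
note shows that the result follows directly from the definitions.

\subsection{Contributions}

The heart of the theorem is a bound on the $\Wp$ diameter of $\cA$. By
definition, any $\mu,\nu\in\cA$ are joined by a path of Wasserstein and total
variation (TV) steps,
\begin{equation}\label{eq:path}
\mu\ \overset{\Wp}{\longleftrightarrow}\ \mu'\
\overset{\tv}{\longleftrightarrow}\ \tilde\mu\
\overset{\tv}{\longleftrightarrow}\ \nu'\
\overset{\Wp}{\longleftrightarrow}\ \nu .
\end{equation}
The existing proof rearranges this path into one TV step and one Wasserstein
step, and then converts the result into a partial transport plan so that
resilience can be applied. We observe that no rearrangement is needed. The two
TV steps are already adjacent, so $\mu'$ and $\nu'$ share mass at least
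$1-2\eps$. Following this shared mass outward along the two given couplings
shows that it is close to both $\mu$ and $\nu$. The complete proof is
Supplement~\ref{prf:main}. It covers every class $\cG$ and every $\rho$ and
$\eps$ allowed in \cite{NGS23}.

Our statement differs from the printed one in the coefficient of $\rho$, where
we have $2(1-2\eps)^{-1/p}$ in place of $2(1-\eps)^{-1/p}$. This change is
forced: Proposition~\ref{prop:lower} shows that the printed inequality is false
and that our coefficient is the smallest valid one. The discrepancy is a slip in
substitution. The proof in \cite{NGS23} applies its Lemma~3 at level $2\eps$ and
so produces exactly our coefficient. None of the rates in that paper is
affected.

\subsection{Related Work}

\paragraph{Distributionally robust optimization.}
To our knowledge, the argument in \cite{NGS23} is the only proof of this theorem
in the literature. Later work on the same corruption model \cite{NGS24,PP24}
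analyzes other estimators, under stability assumptions and up to constant
factors. The passage from a diameter bound to a risk bound is standard, and we
carry it out as in \cite{NGS23}, writing out the elementary Lipschitz and Taylor
estimates that are quoted there from Gao \cite{Gao}.

\paragraph{Robust statistics and partial OT.}
Controlling error by the distance between two plausible models goes back to
Donoho and Liu \cite{DL88}. Resilience, and the use of the shared mass of two
measures as a midpoint, come from \cite{SCV18,ZJS22}; the Wasserstein version of
resilience is from \cite{NCG23}. When $\rho=0$, our proof reduces to this
midpoint argument. The same midpoint appears in the theory of trimmings of
\'Alvarez-Esteban et al.\ \cite[Proposition~2]{ABCM12}, who also carry trimmings
along transport maps \cite[Section~2.2]{ABCM12}. Passing to a part of a coupling
is likewise a familiar operation \cite[Chapter~4]{Vil09}, and partial couplings
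are combined to prove triangle-type inequalities in \cite{RSZ24,GNG25}. We claim
none of these devices. Our contribution is to take the midpoint of the
intermediate measures $\mu'$ and $\nu'$, which need not be resilient, and
thereby to remove partial OT from the analysis.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
The data lie in a closed, non-empty set $\cZ\subseteq\R^d$ with Euclidean norm
$\|\cdot\|$. We write $\cP(\cZ)$ for the Borel probability measures on $\cZ$,
$\cP_p(\cZ)$ for those with finite $p$th moment, $\Sigma_\mu$ for the covariance
matrix of $\mu$, and $f_\#\mu$ for the image of $\mu$ under $f$. Inequalities
between measures are set-wise, and $\lesssim$ hides absolute constants. With
$\|\mu-\nu\|_\tv:=\frac12|\mu-\nu|(\R^d)$, the minimum $\mu\wedge\nu$ of two
probability measures has mass $1-\|\mu-\nu\|_\tv$.

Let $\|f\|_{\dot H^{1,2}(\mu)}:=\E_\mu[\|\nabla f\|^2]^{1/2}$. We call $f$
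\emph{$\alpha$-smooth} if $\nabla f$ is $\alpha$-Lipschitz and
\begin{equation}\label{eq:taylor}
\bigl|f(y)-f(x)-\nabla f(x)^\top(y-x)\bigr|\le\tfrac\alpha2\|y-x\|^2
\qquad\text{for all }x,y\in\cZ .
\end{equation}
The second condition is automatic if $\nabla f$ is $\alpha$-Lipschitz on a
convex set containing $\cZ$.\footnote{The proof in \cite{NGS23} also uses
\eqref{eq:taylor}, and it cannot be dropped for non-convex $\cZ$. Take
$\cZ=[0,1]\cup[2,3]$, $\cL=\{\mathbf 1_{[2,3]},\frac12\}$,
$\cG=\{\delta_1,\delta_2\}$, $\mu=\tilde\mu=\delta_1$, and $\rho=1$. All
gradients vanish, yet the excess risk is $\frac12$.}

\paragraph{Classical and outlier-robust Wasserstein distances.}
Let $1\le p<\infty$, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and
$\nu$. The \emph{cost} of $\pi\in\Pi(\mu,\nu)$ is $\int\|x-y\|^p\,d\pi(x,y)$,
and $\Wp(\mu,\nu)^p$ is the infimum of these costs. We use one fact from OT,
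namely that $\Wp$ satisfies the triangle inequality on $\cP_p(\R^d)$
\cite[Theorem~7.3]{Vil03}. Of the outlier-robust distance we use only its
definition in \cite{NGS23},
\begin{equation}\label{eq:RWp}
\RWp(\tilde\mu,\nu):=\inf\bigl\{\Wp(\nu',\nu):\
\nu'\in\cP(\R^d),\ \|\nu'-\tilde\mu\|_\tv\le\eps\bigr\}.
\end{equation}

\paragraph{Robust statistics.}
For $0\le\gamma<1$, a \emph{$\gamma$-trimming} of $\mu$ is a probability measure
$\bar\mu\le\mu/(1-\gamma)$. The \emph{resilience} $\tau_p(\mu,\gamma)$ is the
supremum of $\Wp(\bar\mu,\mu)$ over all $\gamma$-trimmings, and
$\tau_p(\cG,\gamma):=\sup_{\mu\in\cG}\tau_p(\mu,\gamma)$. The main example of a
resilient class is $\Gcov:=\{\mu\in\cP_2(\cZ):\Sigma_\mu\preceq I_d\}$.

\section{Outlier-Robust WDRO}\label{sec:main}

We work in the model of \cite{NGS23}.

\medskip\noindent
\textbf{Setting A:} Let $p\ge1$, $\rho\ge0$, $\eps\in[0,0.49]$, and
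$\cG\subseteq\cP_p(\cZ)$. Let $\cL$ be a family of lower semicontinuous
functions $\ell:\cZ\to\R$, each satisfying
$\sup_z\ell(z)/(1+\|z\|^p)<\infty$. The true distribution $\mu\in\cG$ is hidden,
and the learner receives $\tilde\mu\in\cP(\cZ)$ with
$\RWp(\tilde\mu,\mu)\le\rho$. A decision $\hat\ell\in\cL$ has excess risk
$\E_\mu[\hat\ell]-\E_\mu[\ell_\star]$, where $\ell_\star$ minimizes
$\E_\mu[\ell]$ over $\cL$.

\subsection{Excess Risk Bounds}

The results of this section are proved in Supplement~\ref{app:main}.

\begin{theorem}[OR-WDRO risk bound]\label{thm:main}
In Setting A, suppose that $\hat\ell$ solves \eqref{eq:dro}, and put
\[
c:=2(1-2\eps)^{-1/p},\qquad R:=c\rho+2\tau_p(\cG,2\eps).
\]
Then
\[
\E_\mu[\hat\ell]-\E_\mu[\ell_\star]\le
\begin{cases}
\|\ell_\star\|_{\Lip}\,R, & p=1,\ \ell_\star\text{ Lipschitz},\\[1mm]
\|\ell_\star\|_{\dot H^{1,2}(\mu)}\,R+\frac12\alpha R^2,
 & p=2,\ \ell_\star\ \alpha\text{-smooth}.
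\end{cases}
\]
Moreover, for every $p\ge1$ and every $\ell\in\cL$,
\begin{equation}\label{eq:general}
\E_\mu[\hat\ell]\le
\sup\bigl\{\E_\nu[\ell]:\ \nu\in\cP(\cZ),\ \Wp(\mu,\nu)\le R\bigr\}.
\end{equation}
\end{theorem}

Subtracting $\E_\mu[\ell]$ from both sides of \eqref{eq:general} gives the
general regularizer bound of \cite{NGS23}. In the proof, $\kappa$ is the
normalized shared mass of the measures $\mu'$ and $\nu'$ in \eqref{eq:path}.
Multiplying a coupling of $\mu'$ and $\mu$ by $d\kappa/d\mu'$ produces a
coupling of $\kappa$ with a $2\eps$-trimming of $\mu$, and inflates the cost by
at most $(1-2\eps)^{-1}$. Up to arbitrarily small slack, this places $\kappa$
within $R/2$ of $\mu$, and likewise of $\nu$.

\begin{remark}[Comparison to the original proof]
The proof in \cite{NGS23} reaches the radius $R$ through Lemmas 1--3 of its
Appendix~A:
\begin{enumerate}
\item[(a)] the quantity \eqref{eq:RWp} equals the value of a partial OT problem;
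\item[(b)] the approximate triangle inequality
$\mathsf W_p^{\eps_1+\eps_2}(\mu,\nu)\le
\mathsf W_p^{\eps_1}(\mu,\lambda)+\mathsf W_p^{\eps_2}(\lambda,\nu)$ holds;
\item[(c)] on a resilient class, $\Wp$ has a bounded modulus of continuity with
respect to $\RWp$.
\end{enumerate}
Items (b) and (c) are imported from \cite{NCG23}, where (b) is deduced from
equivalent reformulations of partial OT. Item (a) transfers them to the
definition \eqref{eq:RWp} and supplies the symmetry of $\RWp$. One could prove
(b) by gluing partial couplings, in the manner of \cite{RSZ24,GNG25}, but (a)
and (c) would remain. Here one reweighting replaces all three. Our proof never
introduces $\mathsf W_p^{2\eps}$ or a second formulation of $\RWp$, and it uses
neither the symmetry of $\RWp$, nor duality, nor the existence of optimal
couplings.
\end{remark}

For completeness, we also derive the rates of \cite{NGS23} under bounded
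covariance without quoting a resilience estimate.

\begin{corollary}[Risk bounds for $\Gcov$]\label{cor:cov}
If $\cG\subseteq\Gcov$, then Theorem~\ref{thm:main} holds with
$R\lesssim\rho+\sqrt{d\eps}$ for $p=1$ and $R\lesssim\rho+\sqrt d$ for $p=2$.
\end{corollary}

\subsection{Sharpness of the Constants}

The next example applies to every deterministic decision rule, and in particular
to \eqref{eq:dro}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\cZ=\R$ and $\cL=\{z\mapsto z,\ z\mapsto-z\}$. For all $p\ge1$,
$\eps\in[0,0.49]$, and $\rho,b\ge0$, there are finitely supported
$\mu_+,\mu_-,\tilde\mu\in\cP(\R)$ with
\[
\RWp(\tilde\mu,\mu_\pm)\le\rho,\qquad \tau_1(\mu_\pm,2\eps)=2\eps b,
\]
such that each $\hat\ell\in\cL$ has excess risk exactly $c\rho+4\eps b$ under
one of $\mu_+,\mu_-$. If $b=0$, then $\mu_+$ and $\mu_-$ are point masses.
\end{proposition}

Take $\cG=\{\mu_+,\mu_-\}$. Both losses are $0$-smooth, with Lipschitz and
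Sobolev seminorms equal to $1$. Hence the $p=1$ bound of Theorem~\ref{thm:main}
is attained for every $b$. Point masses have zero resilience, so the $p=2$ bound
is attained at $b=0$. In particular, both bounds fail with the coefficient
$2(1-\eps)^{-1/p}$ whenever $\eps,\rho>0$. For instance, with $p=1$,
$\eps=\frac14$, $\rho=\frac12$, and $b=0$, the excess risk is $2$, while the
printed bound is $\frac43$.

\section{Low-Dimensional Features}\label{sec:lowdim}

The risk bound is refined in \cite[Section~4]{NGS23} for losses that see only
$k\le d$ affine features of the data. We recover this refinement, with the same
corrected constant, by running our proof on projected measures; see
Supplement~\ref{app:lowdim}. Write
\[
\cG^{(k)}:=\{U_\#\nu:\ \nu\in\cG,\ U\in\R^{k\times d},\ UU^\top=I_k\}.
\]

\begin{theorem}[Excess risk bound]\label{thm:lowdim}
Suppose that $\ell_\star=\underline\ell\circ A$, where $A:\R^d\to\R^k$ is affine
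and $\underline\ell:\R^k\to\R$, and measure the Lipschitz constant and
smoothness of this composition on $\R^d$. Then the two excess risk bounds of
Theorem~\ref{thm:main} hold with $R$ replaced by
$R_k:=c\rho+2\tau_p(\cG^{(k)},2\eps)$.
\end{theorem}

Projections preserve the covariance bound, so for such losses $k$ replaces $d$
in Corollary~\ref{cor:cov}.

\section{Concluding Remarks}

The risk bound for outlier-robust WDRO follows from the classical midpoint
argument, once the midpoint is taken between the two measures adjacent to the
observation. The diameter estimate works unchanged for every $\eps<\frac12$ and
on any complete separable metric space. For $p=1$, both of its terms are exactly
sharp over general classes $\cG$. For $p=2$, we have shown this only for the
coefficient of $\rho$. The duality and computational results of \cite{NGS23}
are separate from the risk bound, and we have not revisited them.

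\begin{thebibliography}{99}\small

\bibitem{ABCM12} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos,
and C.~Matr\'an. Similarity of samples and trimming. \emph{Bernoulli},
18(2):606--634, 2012.

\bibitem{DL88} D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of
minimum distance functionals. \emph{Annals of Statistics}, 16(2):552--586, 1988.

\bibitem{Gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally
robust optimization: Breaking the curse of dimensionality. \emph{Operations
Research}, 71(6):2291--2306, 2023.

\bibitem{GNG25} X.~Gong, S.~Nietert, and Z.~Goldfeld. Robust alignment via
partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.

\bibitem{NCG23} S.~Nietert, R.~Cummings, and Z.~Goldfeld. Robust estimation
under the Wasserstein distance. arXiv:2302.01237, 2023.

\bibitem{NGS23} S.~Nietert, Z.~Goldfeld, and S.~Shafiee. Outlier-robust
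Wasserstein DRO. In \emph{Advances in Neural Information Processing Systems},
2023. arXiv:2311.05573.

\bibitem{NGS24} S.~Nietert, Z.~Goldfeld, and S.~Shafiee. Robust distribution
learning with local and global adversarial corruptions. In \emph{Conference on
Learning Theory}, 2024. arXiv:2406.06509.

\bibitem{PP24} T.~Pittas and A.~Pensia. Optimal robust estimation under local
and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230,
2024.

\bibitem{RSZ24} S.~Raghvendra, P.~Shirzadian, and K.~Zhang. A new robust partial
$p$-Wasserstein-based metric for comparing distributions. arXiv:2405.03664,
2024.

\bibitem{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A
criterion for learning in the presence of arbitrary outliers. In
\emph{Innovations in Theoretical Computer Science}, 2018.

\bibitem{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American
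Mathematical Society, 2003.

\bibitem{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer,
2009.

\bibitem{ZJS22} B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and
robust statistics. \emph{Annals of Statistics}, 50(4):2256--2283, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}

We may assume that $R<\infty$.

\paragraph{Step 1: every $\nu\in\cA$ satisfies $\Wp(\mu,\nu)\le R$.}
Fix $r>\rho$. By \eqref{eq:RWp}, there are $\mu',\nu'\in\cP_p(\R^d)$, each
within TV distance $\eps$ of $\tilde\mu$, with $\Wp(\mu',\mu)<r$ and
$\Wp(\nu',\nu)<r$. The measure $\mu'\wedge\nu'$ has mass
$1-\|\mu'-\nu'\|_\tv\ge1-2\eps$. Normalize it to a probability measure $\kappa$,
so that $w:=d\kappa/d\mu'\le(1-2\eps)^{-1}$.

Choose $\pi\in\Pi(\mu',\mu)$ of cost at most $r^p$, and define
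\[
d\bar\pi(x,y):=w(x)\,d\pi(x,y).
\]
The first marginal of $\bar\pi$ is $\kappa$, so $\bar\pi$ is a probability
measure. Since $\bar\pi\le\pi/(1-2\eps)$, its cost is at most $r^p/(1-2\eps)$,
and its second marginal $\bar\mu$ is a $2\eps$-trimming of $\mu$. Therefore
\[
\Wp(\kappa,\mu)\le\Wp(\kappa,\bar\mu)+\Wp(\bar\mu,\mu)
\le(1-2\eps)^{-1/p}\,r+\tau_p(\cG,2\eps).
\]
The definition of $\kappa$ is symmetric in $\mu'$ and $\nu'$, so
$\Wp(\kappa,\nu)$ obeys the same bound. Adding the two bounds and letting
$r\downarrow\rho$ gives $\Wp(\mu,\nu)\le R$.

\paragraph{Step 2: from distance to risk.}
Since $\mu\in\cA$ and $\hat\ell$ solves \eqref{eq:dro}, every $\ell\in\cL$
satisfies
\begin{equation}\label{eq:sandwich}
\E_\mu[\hat\ell]\le\sup_{\nu\in\cA}\E_\nu[\hat\ell]
\le\sup_{\nu\in\cA}\E_\nu[\ell].
\end{equation}
With Step 1, this proves \eqref{eq:general}. Now fix $\nu\in\cA$ and $s>R$, and
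couple $X\sim\mu$ with $Y\sim\nu$ so that $\E\|Y-X\|^p\le s^p$. In the Lipschitz
case,
\[
\E_\nu[\ell_\star]-\E_\mu[\ell_\star]
\le\|\ell_\star\|_{\Lip}\,\E\|Y-X\|\le\|\ell_\star\|_{\Lip}\,s .
\]
In the smooth case, \eqref{eq:taylor} and the Cauchy--Schwarz inequality give
\[
\E_\nu[\ell_\star]-\E_\mu[\ell_\star]
\le\E\bigl[\nabla\ell_\star(X)^\top(Y-X)\bigr]+\tfrac\alpha2\E\|Y-X\|^2
\le\|\ell_\star\|_{\dot H^{1,2}(\mu)}\,s+\tfrac\alpha2s^2 .
\]
Let $s\downarrow R$ and apply \eqref{eq:sandwich} with $\ell=\ell_\star$.
\qed

\subsection{Proof of Corollary~\ref{cor:cov}}

Let $0<\gamma<1$ and $1\le p\le2$, and let $\bar\mu$ be a $\gamma$-trimming of
$\mu\in\Gcov$. Then $\mu=(1-\gamma)\bar\mu+\gamma\beta$ for a probability
measure $\beta$. Put $M:=\iint\|x-y\|^2\,d\bar\mu(x)\,d\beta(y)$. Keeping only
the cross terms in $\mu\otimes\mu$ gives
\[
2d\ge2\tr\Sigma_\mu=\iint\|x-y\|^2\,d\mu(x)\,d\mu(y)\ge2\gamma(1-\gamma)M .
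\]
The measure
$(1-\gamma)(\mathrm{Id},\mathrm{Id})_\#\bar\mu+\gamma\,\bar\mu\otimes\beta$
couples $\bar\mu$ with $\mu$, and its cost is at most $\gamma M^{p/2}$ by
Jensen's inequality. Hence
\[
\tau_p(\Gcov,\gamma)\le\gamma^{1/p-1/2}\sqrt{d/(1-\gamma)} .
\]
Take $\gamma=2\eps\le0.98$ and note that $c\le100$. If $\eps=0$, the resilience
term vanishes. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $a:=(1-2\eps)^{-1/p}\rho$, and define
\[
\mu_\pm:=(1-2\eps)\,\delta_{\pm a}+2\eps\,\delta_{\pm(a+b)},
\qquad
\tilde\mu:=\eps\,\delta_{-(a+b)}+(1-2\eps)\,\delta_0+\eps\,\delta_{a+b}.
\]
The measure $(1-2\eps)\delta_0+2\eps\delta_{\pm(a+b)}$ is within TV distance
$\eps$ of $\tilde\mu$. Moving mass $1-2\eps$ from $0$ to $\pm a$ turns it into
$\mu_\pm$ at cost $(1-2\eps)a^p=\rho^p$. Thus
$\RWp(\tilde\mu,\mu_\pm)\le\rho$.

If $b=0$, then $\mu_\pm$ are point masses and have zero resilience. If $b>0$, a
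$2\eps$-trimming of $\mu_\pm$ is determined by the mass $m$ that it gives to
$\pm(a+b)$, and its $\mathsf W_1$ distance from $\mu_\pm$ is $|m-2\eps|\,b$. The
possible values are $0\le m\le\min\{1,2\eps/(1-2\eps)\}$. This minimum is at
most $4\eps$, as one sees by treating $\eps\le\frac14$ and $\eps>\frac14$
separately. The distance is therefore largest at $m=0$, and
$\tau_1(\mu_\pm,2\eps)=2\eps b$.

Finally, $\mu_\pm$ has mean $\pm(a+2\eps b)$. So the loss $z\mapsto\pm z$ has
excess risk $2(a+2\eps b)=c\rho+4\eps b$ under $\mu_\pm$. \qed

\section{Proofs for Section~\ref{sec:lowdim}}\label{app:lowdim}

\subsection{Proof of Theorem~\ref{thm:lowdim}}

Choose $U\in\R^{k\times d}$ with orthonormal rows whose span contains the rows
of the linear part of $A$. Then $A(z)=A(U^\top Uz)$, so $\ell_\star=g\circ U$
with $g(u):=\ell_\star(U^\top u)$. As $U^\top$ is an isometric embedding, $g$
inherits the Lipschitz or smoothness bound of $\ell_\star$. In the smooth case,
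$\nabla\ell_\star(z)=U^\top\nabla g(Uz)$, and so
$\|g\|_{\dot H^{1,2}(U_\#\mu)}=\|\ell_\star\|_{\dot H^{1,2}(\mu)}$.

Taking images under $U$ increases neither TV distance nor $\Wp$. By
\eqref{eq:RWp}, we thus have $\RWp(U_\#\tilde\mu,U_\#\nu)\le\rho$ for every
$\nu\in\cA$, including $\nu=\mu$. Step 1 of Supplement~\ref{prf:main}, applied
in $\R^k$ to the class $\cG^{(k)}$, gives $\Wp(U_\#\mu,U_\#\nu)\le R_k$. The two
estimates of Step 2, applied to $g$, now bound
\[
\E_\nu[\ell_\star]-\E_\mu[\ell_\star]=\E_{U_\#\nu}[g]-\E_{U_\#\mu}[g]
\]
by the claimed quantities, and \eqref{eq:sandwich} completes the proof. \qed

\end{document}
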